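\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\es}{\epsilon^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Sample Amplification for Log-Concave Exponential Families via Stein Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample amplification is the task of turning $n$ independent draws from an unknown distribution into $n+m$ points that are statistically indistinguishable from $n+m$ independent draws. In a $d$-dimensional exponential family, about $n/\sqrt d$ points can be added once $n$ is large in terms of $d$. Outside product families and a few explicit models, it has been open whether this remains true for $n$ as small as $\sqrt d$. We show that it does for every log-concave exponential family: for all $n$, $m$ and $d$, the minimax total variation error is $\min\{1,m\sqrt d/n\}$ up to universal constants. When $d\to\infty$ and $n/\sqrt d\to\infty$, we also find the exact limit of the error, which is the same for all these families. The upper bounds rest on a dimension-free inequality for the Fisher information of a sum. Finally, we show that the answer is negative under continuity and moment conditions alone, by constructing such a family in which adding one point takes $\Omega(d/\log d)$ samples.
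\end{abstract}

\section{Introduction}

Sample amplification was introduced by Axelrod, Garg, Sharan and Valiant \cite{AGSV} to formalize when a dataset can be enlarged. An amplifier receives $n$ independent draws from an unknown member $P$ of a known class and outputs $n+m$ points. It succeeds if a verifier who knows $P$ cannot tell the output from $n+m$ independent draws. This can be much easier than learning $P$. For Gaussians in $\R^d$ with unknown mean, learning takes order $d$ samples, while order $\sqrt d$ samples suffice to produce one more. The notion has since been applied to probability estimation \cite{FKMT} and quantum cloning \cite{BCM}.

The minimax amplification error is the Le Cam deficiency between the experiments with $n$ and $n+m$ observations. In this form it was studied by Le Cam \cite{LeCam}, Helgeland \cite{Helgeland} and Mammen \cite{Mammen}, who obtained the order $m/n$ for models of fixed dimension. Axelrod, Garg, Han, Sharan and Valiant \cite{AGHSV} studied its dependence on the dimension. For a continuous $d$-dimensional exponential family with bounded standardized moments, they bounded the error by
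\begin{equation}\label{eq:old}
\frac{C_d}{\sqrt n}+\frac{m\sqrt d}{n},
\end{equation}
where $C_d$ depends on $d$ and on the moment bound. They also showed that $m\asymp n/\sqrt d$ is optimal for large $n$.

As they point out \cite[Section 3.3 of the first arXiv version]{AGHSV}, the bound \eqref{eq:old} does not show that $O(\sqrt d)$ samples suffice. They obtained that conclusion for product families and for some explicit models. For general exponential families, the range $\sqrt d\lesssim n\ll d$ remained open, although this is the range in which amplification would beat learning. Two natural arguments stop at $n\asymp d$.

\begin{itemize}
\item The proof of \eqref{eq:old} compares the means of $n$ and of $n+m$ observations with Gaussians. As noted in \cite{AGHSV}, the error of this approximation is typically of order $\sqrt{d/n}$ even for product measures. High-dimensional central limit theorems such as \cite{CFP,EMZ} therefore cannot close the gap. One has to show that two distributions are close to each other when both are far from Gaussian.

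\item The law of a sum of $n+1$ observations is a mixture of translates of the law of a sum of $n$. Bounding each translate separately, by convexity of total variation, also costs $\sqrt{d/n}$, even for Gaussians. One has to use the cancellation among the components of the mixture.
\end{itemize}

\textbf{Our contributions.}
We answer the question positively for log-concave families and negatively in general. First, for every log-concave exponential family and all $n,m,d\ge1$, we prove that the minimax error is of order $\min\{1,m\sqrt d/n\}$, with universal constants in both directions (Theorems \ref{thm:upper} and \ref{thm:lower}). No product structure, smoothness or strong convexity is assumed. If $d\to\infty$, $n/\sqrt d\to\infty$ and $m\sqrt d/n\to\lambda$, the error converges to $2\Phi(\lambda/\sqrt8)-1$, where $\Phi$ is the standard normal distribution function (Theorem \ref{thm:sharp}). The main tool is an inequality showing that repeated convolution reduces a large Fisher information at a geometric rate (Lemma \ref{lem:stam}).

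Second, we construct a continuous exponential family whose standardized moments have the smallest possible order, and in which adding one point takes $\Omega(d/\log d)$ samples (Theorem \ref{thm:hard}). So the hypotheses of \eqref{eq:old} guarantee at most a logarithmic saving over learning.

\section{Preliminaries on sample amplification}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\HS}$ for the norm of the matrix inner product $\ip{B}{B'}=\tr(B^\top B')$. The letters $c,C$ denote positive universal constants that may change from line to line. The total variation distance between two random variables means the distance between their laws. A random vector is \emph{isotropic} if it has mean zero and identity covariance. For independent copies $X_1,X_2,\dots$ of $X$, put $S_k=X_1+\dots+X_k$ and $\bar X_k=S_k/k$.

A measurable function $h\ge0$ on $\R^d$, not almost everywhere zero, generates the continuous exponential family
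\[
P_\theta(dx)=e^{\ip{\theta}{x}-A(\theta)}h(x)\,dx,\qquad
A(\theta)=\log\int e^{\ip{\theta}{x}}h(x)\,dx .
\]
The parameter ranges over $\Theta=\{A<\infty\}$, which we assume to have nonempty interior. In the interior, $P_\theta$ has mean $\mu_\theta=\nabla A(\theta)$ and covariance $\Sigma_\theta=\nabla^2A(\theta)$. We call the family \emph{log-concave} if $h$ is log-concave. In that case every $P_\theta$ is log-concave and has exponential tails, so $\Theta$ is open. A family on another standard Borel space is treated by replacing each observation with its sufficient statistic.

An amplifier is a Markov kernel $\mathcal A$ from $(\R^d)^n$ to $(\R^d)^{n+m}$. The minimax error is
\[
\es(n,m)=\inf_{\mathcal A}\,\sup_{\theta\in\Theta}\,
\TV\big(\mathcal A P_\theta^{\otimes n},\,P_\theta^{\otimes(n+m)}\big).
\]
An amplifier can pass inputs through unchanged, discard outputs, and be applied repeatedly. Hence $\es$ is nonincreasing in $n$, nondecreasing in $m$, and satisfies
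\begin{equation}\label{eq:subadd}
\es(n,km)\le k\,\es(n,m)\qquad\text{for integers }k\ge1 .
\end{equation}

Our upper bounds use the \emph{sample-mean amplifier} of \cite{AGHSV}. The conditional law of $n+m$ observations given their mean does not depend on $\theta$. The amplifier draws from this law with the mean set to $\bar X_n$. By data processing,
\begin{equation}\label{eq:suff}
\es(n,m)\le\sup_{\theta\in\Theta}\TV(\bar X_n,\bar X_{n+m}),\qquad X\sim P_\theta .
\end{equation}
The distance on the right is unchanged by invertible affine maps of $X$, so it suffices to bound it for isotropic $X$.

\section{A Stam-type inequality for Stein kernels}\label{sec:stam}

A \emph{Stein kernel} of an isotropic vector $X$ is a square-integrable random matrix $\tau=\tau(X)$ such that
\begin{equation}\label{eq:stein}
\E[\ip{u}{X}f(X)]=\E\ip{\tau u}{\nabla f(X)}
\end{equation}
for all $u\in\R^d$ and all $C^1$ functions $f$ with bounded gradient. Taking $f$ linear gives $\E\tau=I$. We measure its size by
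\[
\kappa=\sup_{|u|=1}\E|\tau u|^2\ge1,\qquad \sigma^2=\E\|\tau\|_{\HS}^2\le\kappa d .
\]
A Poincar\'e inequality with constant $C_P$ provides a kernel with $\kappa\le C_P$ \cite{CFP}; see Lemma \ref{lem:kernel}.

Let $C_b^1$ be the space of bounded $C^1$ functions with bounded gradient. For a random vector $Y$, let $\J(Y)$ be the least $J\le\infty$ such that
\[
\big(\E\ip{u}{\nabla f(Y)}\big)^2\le J\,\E f(Y)^2\qquad\text{for all }|u|=1,\ f\in C_b^1 .
\]
This is the operator norm of the Fisher information matrix of $Y$. If it is finite, the Riesz representation theorem gives a score $\rho=\rho(Y)$ with
\begin{equation}\label{eq:score}
\E\nabla f(Y)=\E[\rho f(Y)]\quad(f\in C_b^1),\qquad \E\rho=0,\qquad \E\rho\rho^\top\preceq\J(Y)I .
\end{equation}
We have $\J(aY)=\J(Y)/a^2$, and a standard Gaussian has $\J=1$. Adding an independent vector does not increase $\J$.

\begin{lemma}[Stam-type inequality]\label{lem:stam}
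Let $X$ be isotropic with a Stein kernel, and let $Y$ be independent of $X$ with $\J(Y)<\infty$. Then
\[
\frac1{\J(X+Y)}\ge\frac1{\J(Y)}+\frac1{1+(\kappa-1)\J(Y)} .
\]
\end{lemma}

The proof splits a direction $u$ as $\eta\tau u+(I-\eta\tau)u$. The first part is integrated by parts in $X$, and the second in $Y$ with $X$ held fixed. The kernel is never differentiated or inverted. Unlike Stam's inequality \cite{Stam}, the lemma gives a gain even when $\J(X)=\infty$. Iterating it gives the following bound.

\begin{corollary}\label{cor:fisher}
Let $X$ be isotropic with a Stein kernel and $\J(X)\le J_0$, where $1\le J_0<\infty$. Then $\J(S_k)\le4/k$ for every $k\ge6\kappa\log(2\kappa J_0)$.
\end{corollary}

\textbf{Remark.} For Gaussian $Y$, Stein kernels were used to bound the Fisher information of $X+Y$ in \cite{NPS,LNP}. In dimension one, the bounds of \cite{JB,ABBN} give $\J(S_k)=O(1/k)$ for $k\gtrsim C_PJ_0$. We need the logarithmic dependence on $J_0$ because a log-concave density can be discontinuous, and the smoothing that we can afford leaves $J_0$ polynomially large.

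The next lemma turns a bound on Fisher information into a bound on second derivatives. The Hilbert--Schmidt norm in it is what produces $\sqrt d$ in place of $d$.

\begin{lemma}\label{lem:hess}
Let $Z=\sum_{i\le N}a_iX_i$, and let $\mathcal I$ be a set of $2k$ indices on which $a_i=a>0$. If a random matrix $B$ is a function of $(X_i)_{i\notin\mathcal I}$, then for $f\in C_c^\infty(\R^d)$,
\[
\big|\E\ip{B}{\nabla^2f(Z)}\big|\le a^{-2}\,\J(S_k)\,\|f\|_\infty\,\E\|B\|_{\HS}.
\]
\end{lemma}

\section{Amplification of log-concave exponential families}\label{sec:upper}

\subsection{Theoretical guarantees}

We begin with a comparison of sample means that does not need log-concavity.

\begin{theorem}\label{thm:means}
Let $X$ be as in Corollary \ref{cor:fisher}. For all $n\ge18\kappa\log(2\kappa J_0)$ and $m\ge1$,
\[
\TV(\bar X_n,\bar X_{n+m})\le\frac{12\,\sigma m}{n}\le\frac{12\,m\sqrt{\kappa d}}{n}.
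\]
\end{theorem}

To prove it, we move the weights of $\bar X_n$ continuously to those of $\bar X_{n+1}$. By \eqref{eq:stein}, the derivative of $\E f$ along this path involves only second derivatives of $f$. This expresses the cancellation in the mixture, and Lemma \ref{lem:hess} bounds what is left.

Combining Theorem \ref{thm:means} with estimates of Klartag \cite{Klartag} and of Klartag and Lehec \cite{KL} gives our main upper bound.

\begin{theorem}\label{thm:upper}
If $X$ has a log-concave density on $\R^d$, then $\TV(\bar X_n,\bar X_{n+m})\le Cm\sqrt d/n$ for all $n,m\ge1$. Consequently, every log-concave exponential family on $\R^d$ satisfies
\[
\es(n,m)\le C\min\Big\{1,\frac{m\sqrt d}{n}\Big\}.
\]
\end{theorem}

\textbf{Remark.} In this theorem, \cite{KL} is used only to remove a factor $\sqrt{\log(2d)}$. Through \eqref{eq:suff}, Theorem \ref{thm:means} also applies to families that are not log-concave, provided that their standardized members have uniformly bounded Poincar\'e constants and Fisher information.

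\subsection{Examples and comparisons}

Let $\mathcal K\subset\R^d$ be any convex set with nonempty interior. The choice $h(x)=\mathbf 1_{\mathcal K}(x)e^{-|x|^2/2}$ gives Gaussians with unknown location truncated to $\mathcal K$. For bounded $\mathcal K$, the choice $h=\mathbf 1_{\mathcal K}$ gives the maximum-entropy distributions on $\mathcal K$ with a prescribed mean. Theorem \ref{thm:upper} also covers Markov random fields with known convex potentials and an unknown external field. In each case the constant is independent of the set, the graph and the potentials.

For comparison, learning gives a bound for every exponential family. The sets on which one density of the family exceeds another are halfspaces, intersected with $\{h>0\}$. So the minimum-distance estimator has expected total variation error at most $C\sqrt{d/n}$ \cite{DL}. Appending one draw from the estimate gives
\begin{equation}\label{eq:learn}
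\es(n,1)\le C\sqrt{d/n}.
\end{equation}
Table \ref{tab:compare} summarizes the comparison, including the lower bounds of the next two sections.

\begin{table}[h]
\centering
\caption{Samples needed to add one point with a sufficiently small constant error.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Family & Previous bound & This paper\\
\midrule
Gaussian location, regular product families & $\Theta(\sqrt d)$ \cite{AGSV,AGHSV} & \\
Every log-concave family & $O(d)$ by \eqref{eq:learn} & $\Theta(\sqrt d)$\\
Worst family covered by \eqref{eq:old} & $\Omega(\sqrt d)$ and $O(d)$ & $\Omega(d/\log d)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimality of the sample-mean amplifier}\label{sec:lower}

Theorem \ref{thm:upper} is tight for each individual family and at every sample size.

\begin{theorem}\label{thm:lower}
Every log-concave exponential family on $\R^d$ satisfies, for all $n,m\ge1$,
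\[
\es(n,m)\ge c\min\Big\{1,\frac{m\sqrt d}{n}\Big\}.
\]
\end{theorem}

As in \cite{AGHSV}, we find a Bayesian decision problem that is easier with more observations. After standardizing $P_0$, we use a prior close to $\cN(0,I/n)$. For $n\asymp\sqrt d$, a typical parameter then has norm $d^{1/4}$, so a local expansion around $P_0$ does not apply. We show that a random tilt of this size still changes the covariance very little. Integration by parts in $\theta$ then shows that no estimator of $\mu_\theta+\theta$ is noticeably more accurate than $\bar X_n$.

The same tools give the exact error in high dimension.

\begin{theorem}\label{thm:sharp}
Consider any sequence of log-concave exponential families and sample sizes with $d\to\infty$, $n/\sqrt d\to\infty$ and $m\sqrt d/n\to\lambda\in[0,\infty)$. Then
\[
\es(n,m)\longrightarrow2\Phi\big(\lambda/\sqrt8\big)-1,
\]
and the sample-mean amplifier attains this limit.
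\end{theorem}

\textbf{Remark.} The sample-mean amplifier is exactly minimax in the Gaussian location model \cite{AGHSV}. By Theorem \ref{thm:sharp}, every log-concave family has the same limiting error as that model. This includes the range $\sqrt d\ll n\ll d$, where the sample mean can be nearly singular to the Gaussian with the same mean and covariance.

\section{Amplification without log-concavity}\label{sec:hard}

The bound \eqref{eq:old} assumes that the family is continuous and that $\sup_\theta\E_\theta|\Sigma_\theta^{-1/2}(X-\mu_\theta)|^k$ is finite for $k=3$. For $k\ge2$ this quantity is at least $d^{k/2}$. Even if it has this order for every $k$, amplification can be nearly as hard as learning.

\begin{theorem}\label{thm:hard}
For every sufficiently large $d$, there is a mixture $h$ of $d^{25}$ Gaussians with identity covariance whose exponential family has $\Theta=\R^d$ and satisfies:
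\begin{itemize}
\item[(a)] $\sup_\theta\E_\theta|\Sigma_\theta^{-1/2}(X-\mu_\theta)|^k\le C_kd^{k/2}$ for every $k\ge1$, where $C_k$ depends only on $k$;
\item[(b)] $\es(n,1)\ge0.9$ for all $n\le cd/\log d$.
\end{itemize}
\end{theorem}

By \eqref{eq:learn}, part (b) is optimal up to the factor $\log d$. In the construction, real observations come from distinct components, and the centers of these components correlate strongly with $\theta$. An amplifier must therefore find a new component with this property. We show that it cannot, even when it is told the component of each input. The same threshold $d/\log d$ appears in \cite{AGSV} for Gaussian amplifiers that must keep their inputs. Theorem \ref{thm:hard} holds for all amplifiers.

\section{Discussion}

We have determined the amplification error of every log-concave exponential family up to universal constants, and its exact limit when $d\to\infty$ and $n/\sqrt d\to\infty$. We have also shown that continuity and moment bounds alone do not give the $\sqrt d$ rate. The upper bounds remain valid on any subset of $\Theta$, while the lower bounds are stated for the full natural parameter space.

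Two questions remain. Our upper bounds use densities, so they do not cover discrete families such as Ising models with an unknown external field. We also do not know whether the hardest $d$-dimensional exponential family needs order $d$ samples, or whether a logarithmic saving is always possible.

\appendix

\section{Essential facts on log-concave distributions}

Log-concavity is preserved by affine maps and by sums of independent vectors. We also use the following known estimates. For a function $g$ with $\E g(X)=0$, let $\|g\|_{H^{-1}}$ be the supremum of $\E[g(X)f(X)]$ over locally Lipschitz, square-integrable $f$ with $\E|\nabla f(X)|^2\le1$.

\begin{lemma}\label{lem:facts}
Let $X$ be isotropic and log-concave in $\R^d$.
\begin{itemize}
\item[(a)] \emph{(\cite{Borell})} $(\E|\ip{u}{X}|^p)^{1/p}\le Cp|u|$ for all $u\in\R^d$ and $p\ge1$.
\item[(b)] \emph{(\cite{Klartag})} $\Var f(X)\le C\log(2d)\,\E|\nabla f(X)|^2$ for all locally Lipschitz $f$.
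\item[(c)] \emph{(\cite{KL})} $\Var|X|^2\le Cd$, and the coordinate functions satisfy $\sum_{i\le d}\|x_i\|_{H^{-1}}^2\le Cd$.
\item[(d)] \emph{(\cite{EK}; see also \cite{MM})} $\TV(X,X+\delta G)\le C\delta d$ for $\delta>0$ and an independent $G\sim\cN(0,I)$.
\end{itemize}
\end{lemma}

\begin{lemma}[cf.\ \cite{CFP}]\label{lem:kernel}
An isotropic $X$ with Poincar\'e constant $C_P$ has a Stein kernel with $\kappa\le C_P$ and $\sigma^2\le\sum_i\|x_i\|_{H^{-1}}^2$. In the log-concave case, $\kappa\le C\log(2d)$ and $\sigma^2\le Cd$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the closure in $L^2$ of the gradients $\nabla f(X)$ of the test functions in \eqref{eq:stein}. By Cauchy--Schwarz and the Poincar\'e inequality, $\nabla f\mapsto\E[\ip{u}{X}f(X)]$ defines a functional on $\mathcal H$ of norm at most $\|\ip{u}{\cdot}\|_{H^{-1}}\le\sqrt{C_P}\,|u|$. Let $\tau u\in\mathcal H$ represent it. This is linear in $u$ and satisfies both bounds. The last claim follows from Lemma \ref{lem:facts}(b,c).
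\end{proof}

\begin{lemma}\label{lem:norm}
Let $Y$ be centered and log-concave with covariance $\Sigma\preceq4I$, and put $V_k=k|\bar Y_k|^2-\tr\Sigma$. Then $\E V_k^2\le Cd$ for all $k\ge1$. Along any sequence with $d,k\to\infty$ and $\|\Sigma-I\|\to0$, we have $V_k/\sqrt{2d}\Rightarrow\cN(0,1)$.
\end{lemma}

\begin{proof}
Let $G\sim\cN(0,4I-\Sigma)$ be independent of $Y$. Then $(Y+G)/2$ is isotropic and log-concave, and $\E[|Y+G|^2\mid Y]-|Y|^2$ is constant. So $\Var|Y|^2\le Cd$ by Lemma \ref{lem:facts}(c). Write
\[
V_k=\frac1k\sum_i\big(|Y_i|^2-\tr\Sigma\big)+\frac2k\sum_{i<j}\ip{Y_i}{Y_j}.
\]
The first term has second moment at most $Cd/k$, and the second has second moment $2(1-1/k)\tr\Sigma^2$. This proves the first claim.

Hall's theorem \cite[Theorem 1]{Hall} concerns symmetric kernels $H=H_k$ with $\E[H(Y_1,Y_2)\mid Y_1]=0$. Put $\widetilde H(x,y)=\E[H(Y,x)H(Y,y)]$. The theorem states that $\sum_{i<j}H(Y_i,Y_j)$ is asymptotically normal with mean zero and variance $k^2\E H^2/2$ if $(\E\widetilde H^2+k^{-1}\E H^4)/(\E H^2)^2\to0$. The law of $Y$ may vary with $k$, since each $Y_i$ can be written as a function of a uniform variable. For $H(x,y)=\ip{x}{y}$, we have $\E H^2=\tr\Sigma^2\sim d$ and $\E\widetilde H^2=\tr\Sigma^4\sim d$. Also $\E H^4\le Cd^2$ by Lemma \ref{lem:facts}(a). The second claim follows.
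\end{proof}

\section{Technical details of Section \ref{sec:stam}}

\begin{proof}[Proof of Lemma \ref{lem:stam}]
Let $J=\J(Y)$ and let $\rho$ be the score of $Y$. Fix a unit vector $u$, a number $\eta$ and $f\in C_b^1$. Applying \eqref{eq:stein} given $Y$ and \eqref{eq:score} given $X$, we obtain
\begin{align*}
\E\ip{u}{\nabla f(X+Y)}
&=\eta\,\E\ip{\tau u}{\nabla f(X+Y)}+\E\ip{(I-\eta\tau)u}{\nabla f(X+Y)}\\
&=\E\Big[f(X+Y)\Big(\eta\ip{u}{X}+\ip{(I-\eta\tau)u}{\rho}\Big)\Big].
\end{align*}
The two terms in the inner parentheses are orthogonal, since $\rho$ is centered and independent of $X$. Using $\E\tau=I$, the second moment of their sum is at most
\[
\eta^2+J\,\E|(I-\eta\tau)u|^2\le\eta^2+J(1-2\eta+\kappa\eta^2).
\]
Take $\eta=J/(1+\kappa J)$. Cauchy--Schwarz gives
\[
\J(X+Y)\le J-\frac{J^2}{1+\kappa J}=\frac{J\,(1+(\kappa-1)J)}{1+\kappa J}.
\]
Taking reciprocals proves the lemma.
\end{proof}

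\begin{proof}[Proof of Corollary \ref{cor:fisher}]
Put $b_k=1/\J(S_k)$. Then $b_1\ge1/J_0$, and Lemma \ref{lem:stam} gives $b_{k+1}\ge b_k+b_k/(b_k+\kappa-1)$. If $b_k<\kappa$, then
\[
b_{k+1}\ge\Big(1+\frac1{2\kappa}\Big)b_k\ge e^{1/(3\kappa)}b_k .
\]
If $b_k\ge\kappa$, then $b_{k+1}\ge b_k+1/2$. Thus $b_{k_0}\ge\kappa$ for $k_0=1+\lceil3\kappa\log(\kappa J_0)\rceil$, and $b_k\ge(k-k_0)/2\ge k/4$ for $k\ge2k_0$. Finally, $2k_0\le4+6\kappa\log(\kappa J_0)\le6\kappa\log(2\kappa J_0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hess}]
Assume $J=a^{-2}\J(S_k)<\infty$ and condition on $(X_i)_{i\notin\mathcal I}$. Then $B$ is fixed and $Z=z+Y_1+Y_2$, where $z$ is fixed and $Y_1,Y_2$ are independent copies of $aS_k$. Let $\rho_1,\rho_2$ be their scores. Applying \eqref{eq:score} once in each variable gives
\[
\E\ip{B}{\nabla^2f(Z)}=\E\big[f(Z)\,\rho_1^\top B\rho_2\big].
\]
By independence, $\E(\rho_1^\top B\rho_2)^2\le J\,\E|B\rho_2|^2\le J^2\|B\|_{\HS}^2$. Apply Cauchy--Schwarz and remove the conditioning.
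\end{proof}

\section{Technical details of Section \ref{sec:upper}}

Put $N=n+m$. For $0\le t\le1/N$, define
\begin{equation}\label{eq:path}
Z_t=\sum_{i\le N}a_i(t)X_i,\qquad
a_i(t)=\begin{cases}(1-mt)/n,&i\le n,\\ t,&i>n.\end{cases}
\end{equation}
Then $Z_0=\bar X_n$ and $Z_{1/N}=\bar X_N$. The common weight $a=a(t)$ of the first $n$ terms satisfies $t\le1/N\le a\le1/n$. Write $\tau_i=\tau(X_i)$. For $f\in C_c^\infty$, applying \eqref{eq:stein} in $X_i$ to each partial derivative of $f$ gives
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\E f(Z_t)=\sum_ia_i'\,\E\ip{X_i}{\nabla f(Z_t)}
=\sum_ia_ia_i'\,\E\ip{\tau_i}{\nabla^2f(Z_t)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:means}]
By the triangle inequality it suffices to treat $m=1$. Let $k=\lfloor(n-1)/2\rfloor$. The hypothesis forces $n\ge12$, so $k\ge n/3$, and Corollary \ref{cor:fisher} gives $\J(S_k)\le4/k$.

Let $\|f\|_\infty\le1$. For each $i$, apply Lemma \ref{lem:hess} with $B=\tau_i$ and $2k$ indices from $\{1,\dots,n\}\setminus\{i\}$. It bounds $|\E\ip{\tau_i}{\nabla^2f(Z_t)}|$ by $4\sigma/(ka^2)$. Since $\sum_i|a_ia_i'|=a+t\le2a$, equation \eqref{eq:deriv} gives
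\[
\Big|\frac{d}{dt}\E f(Z_t)\Big|\le\frac{8\sigma}{ka}\le\frac{8\sigma N}{k}.
\]
Integrate over $[0,1/N]$ and take the supremum over $f$. This yields $2\,\TV(\bar X_n,\bar X_{n+1})\le8\sigma/k\le24\sigma/n$.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
There is a universal $n_1$ with the following property. Let $X$ be isotropic and log-concave, and let $n\ge\max\{n_1,\sqrt d\}$. Then there is an isotropic log-concave $X'$ that satisfies the hypothesis of Corollary \ref{cor:fisher} with $18\kappa\log(2\kappa J_0)\le n/10$, for the kernel of Lemma \ref{lem:kernel}, and
\[
\TV(\bar X_n,\bar X_N)\le\TV(\bar X'_n,\bar X'_N)+C/n\qquad\text{for }n\le N\le2n .
\]
\end{lemma}

\begin{proof}
Take $X'=(X+\delta G)/\sqrt{1+\delta^2}$ with $\delta=1/(n^2d)$. Then $\J(X')\le(1+\delta^2)/\delta^2\le2n^8=:J_0$ and $\kappa\le C\log(2n)$. So $18\kappa\log(2\kappa J_0)\le C\log^2(2n)\le n/10$ if $n_1$ is large enough. By Lemma \ref{lem:facts}(d), replacing $X$ with $X+\delta G$ changes $\TV(\bar X_n,\bar X_N)$ by at most $(n+N)C\delta d\le C/n$. Rescaling does not change it.
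\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that $X$ is isotropic and $m=1$. For $n\ge\max\{n_1,\sqrt d\}$, apply Theorem \ref{thm:means} to $X'$, which has $\sigma\le C\sqrt d$. For smaller $n$, the bound is trivial once $C\ge n_1$. The statement about $\es$ follows from \eqref{eq:suff}.
\end{proof}

\section{Technical details of Section \ref{sec:lower}}

After translating the parameter and making an affine change of the observations, we may assume that $0\in\Theta$ and that $P_0$ is isotropic. We write $\gamma_v$ for the density of $\cN(0,vI)$.

\subsection{The covariance of a random tilt}

\begin{lemma}\label{lem:local}
There is a universal $r\in(0,1/4]$ with the following property. If $\theta\in\Theta$, $\Sigma_\theta\preceq2I$ and $|w|\le r$, then $\theta+w\in\Theta$ and $\Sigma_\theta/2\preceq\Sigma_{\theta+w}\preceq2\Sigma_\theta$.
\end{lemma}

\begin{proof}
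Let $Y=X-\mu_\theta$ with $X\sim P_\theta$. For small $|w|$, expanding the exponential and using Lemma \ref{lem:facts}(a) gives $\E e^{2\ip{w}{Y}}\le1+C|w|^2$. Also $\E e^{\ip{w}{Y}}\ge1$. Hence $\theta+w\in\Theta$, and $\ell=dP_{\theta+w}/dP_\theta$ satisfies $\E(\ell-1)^2\le C|w|^2$. For any $u$,
\[
u^\top(\Sigma_{\theta+w}-\Sigma_\theta)u=\E[(\ell-1)\ip{u}{Y}^2]-\big(\E[(\ell-1)\ip{u}{Y}]\big)^2 .
\]
By Cauchy--Schwarz and Lemma \ref{lem:facts}(a), the absolute value of this is at most $C|w|\,u^\top\Sigma_\theta u$.
\end{proof}

For $0<\eta\le1/2$, define the open set $\mathcal G_\eta=\{\theta\in\Theta:\|\Sigma_\theta-I\|<\eta\}$. The next proof adapts the covariance estimates of stochastic localization \cite{Eldan} to purely linear tilts.

\begin{lemma}\label{lem:tilt}
There is a universal $c_1>0$ such that, if $\theta\sim\cN(0,tI)$ with $0<t\le c_1\eta/\sqrt d$, then
\[
\Prob[\theta\notin\mathcal G_\eta]\le2d\exp\Big(-\frac{c_1\eta^2}{t\log(2d)}\Big).
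\]
\end{lemma}

\begin{proof}
For $\theta\in\mathcal G_\eta$ and $Y=X-\mu_\theta$ with $X\sim P_\theta$, the derivatives of $\Sigma_\theta$ are cumulants:
\[
H_i:=\partial_i\Sigma_\theta=\E[\ip{e_i}{Y}YY^\top],\qquad
\Delta\Sigma_\theta=\E[(|Y|^2-\tr\Sigma_\theta)YY^\top]-2\Sigma_\theta^2 .
\]
Let $|u|=1$. Cauchy--Schwarz, Lemma \ref{lem:norm} with $k=1$, and Lemma \ref{lem:facts}(a) give $|u^\top\Delta\Sigma_\theta\,u|\le C\sqrt d$. Next, $\sum_i|H_iu|^2=\|B\|_{\HS}^2$ for $B=\E[\ip{u}{Y}YY^\top]$. By Lemma \ref{lem:facts}(b) and $\Sigma_\theta\preceq2I$,
\[
\|B\|_{\HS}^2=\E[\ip{u}{Y}\,Y^\top BY]\le\sqrt{2\Var(Y^\top BY)}\le C\sqrt{\log(2d)}\,\|B\|_{\HS}.
\]
Thus $\sum_iH_i^2\preceq\nu I$ on $\mathcal G_\eta$, where $\nu=C\log(2d)$.

Let $W$ be a standard Brownian motion in $\R^d$ and let $\zeta$ be its exit time from $\mathcal G_\eta$. By Lemma \ref{lem:local}, the closure of $\mathcal G_\eta$ lies in $\Theta$. Therefore $\|\Sigma_{W_\zeta}-I\|=\eta$ when $\zeta<\infty$. It\^o's formula gives
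\[
\Sigma_{W_{t\wedge\zeta}}-I=M_t+\frac12\int_0^{t\wedge\zeta}\Delta\Sigma_{W_s}\,ds,\qquad
M_t=\sum_i\int_0^{t\wedge\zeta}H_i(W_s)\,dW_s^i .
\]
For small $c_1$ the drift term has norm at most $\eta/2$. So $W_t\notin\mathcal G_\eta$ implies $\|M_t\|\ge\eta/2$.

For symmetric matrices, the second derivative of $M\mapsto\tr e^M$ in direction $H$ is at most $\tr(e^MH^2)$. This follows by diagonalizing $M$ and using $(e^x-e^y)/(x-y)\le(e^x+e^y)/2$. It\^o's formula then shows that $e^{-\alpha^2\nu s/2}\tr e^{\alpha M_s}$ is a nonnegative local supermartingale for every real $\alpha$. Hence $\E\tr e^{\alpha M_t}\le de^{\alpha^2\nu t/2}$. Markov's inequality gives $\Prob[\|M_t\|\ge\eta/2]\le2de^{-\eta^2/(8\nu t)}$.
\end{proof}

\subsection{A prior and a test}

For $0<b\le n$, define
\[
g_\theta=\mu_\theta+\frac bn\,\theta,\qquad
D_\theta(z)=n|z-g_\theta|^2-n|\mu_\theta-g_\theta|^2-\tr\Sigma_\theta .
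\]
The verifier will evaluate $D_\theta$ at the mean of the points that it receives.

\begin{proposition}\label{prop:prior}
There are universal $d_0,C_1$ with the following property. If $d\ge d_0$ and $C_1\sqrt d\le b\le n$, there is a prior density $\pi\le2\gamma_{1/b}$ on $\Theta$ such that:
\begin{itemize}
\item[(a)] $I/4\preceq\Sigma_\theta\preceq4I$ on the support of $\pi$;
\item[(b)] if $\theta\sim\pi$ and $\widehat z$ is any randomized function of $n$ draws from $P_\theta$, then
\[
\E\big(D_\theta(\bar X_n)-D_\theta(\widehat z)\big)_+\le C .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Take $C_1=2/c_1$ and $d_0$ large. By Lemma \ref{lem:tilt}, some compact subset of $\mathcal G_{1/2}$ has $\gamma_{1/b}$-mass at least $1/2$. Mollifying a function of the distance to this set gives a smooth $\chi:\R^d\to[0,1]$ that equals one on the set, is supported within distance $r$ of it, and has $|\nabla\chi|\le4/r$. Let $\pi$ be proportional to $\chi^2\gamma_{1/b}$. The normalizing constant is at least $1/2$, and (a) follows from Lemma \ref{lem:local}.

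Let $e$ be the unit vector in the direction of $\widehat z-\bar X_n$, or $e_1$ if this difference is zero. The vectors $\widehat z-g_\theta$ and $\bar X_n-g_\theta$ have the same projection onto $e^\perp$. Therefore
\begin{equation}\label{eq:proj}
D_\theta(\bar X_n)-D_\theta(\widehat z)\le n\ip{\bar X_n-g_\theta}{e}^2 .
\end{equation}

Fix the data and the randomness of $\widehat z$, which fixes $e$. As a function of $\theta$, the product of $\gamma_{1/b}$ and the likelihood is proportional to $e^{-U}$, where
\[
U(\theta)=\frac b2|\theta|^2+nA(\theta)-n\ip{\theta}{\bar X_n}.
\]
We have $\nabla U=n(g_\theta-\bar X_n)$, and $\nabla^2U\preceq5nI$ on the support of $\chi$. Integration by parts gives
\[
\int\chi^2(\partial_eU)^2e^{-U}=\int\big(\chi^2\partial_e^2U+2\chi\,\partial_e\chi\,\partial_eU\big)e^{-U}.
\]
Since $2\chi\,\partial_e\chi\,\partial_eU\le\frac12\chi^2(\partial_eU)^2+2|\nabla\chi|^2$, it follows that
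\[
\int\chi^2(\partial_eU)^2e^{-U}\le10n\int\chi^2e^{-U}+4\int|\nabla\chi|^2e^{-U}.
\]
Now restore the factors that do not depend on $\theta$, and integrate over the data and the randomness of $\widehat z$. Each likelihood integrates to one, so
\[
n^2\,\E\ip{\bar X_n-g_\theta}{e}^2\le10n+8\int|\nabla\chi|^2\gamma_{1/b}\le Cn .
\]
Together with \eqref{eq:proj}, this proves (b).
\end{proof}

For $k\ge n$ real observations, let $V_k$ be as in Lemma \ref{lem:norm} with $Y=X-\mu_\theta$. Expanding the square gives
\begin{equation}\label{eq:D}
D_\theta(\bar X_k)=-\Big(1-\frac nk\Big)\tr\Sigma_\theta+\frac nkV_k-2b\ip{\theta}{\bar X_k-\mu_\theta}.
\end{equation}
Under $\pi$ we have $\E|\theta|^2\le2d/b$, and hence
\begin{equation}\label{eq:Dvar}
\E V_k^2\le Cd,\qquad \E\big(2b\ip{\theta}{\bar X_k-\mu_\theta}\big)^2\le32\,bd/n .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

We first show that, for a universal $L$,
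\begin{equation}\label{eq:const}
\es(n,m)\ge1/4\qquad\text{whenever }n\ge L\sqrt d\text{ and }m\ge Ln/\sqrt d .
\end{equation}

\emph{Large dimension.} Suppose $d\ge d_0$ and $n\ge C_1\sqrt d$, and take $b=n$. Let $\widehat z$ be the mean of the output of any amplifier. By Proposition \ref{prop:prior}, \eqref{eq:D}, \eqref{eq:Dvar} and Markov's inequality, there is a universal $K$ such that
\[
\Prob\big[D_\theta(\widehat z)<-K\sqrt d\big]\le\frac14,\qquad
\Prob\Big[D_\theta(\bar X_{n+m})\le-\frac{m}{n+m}\cdot\frac d4+K\sqrt d\Big]\ge\frac34 .
\]
Put $d_1=\max\{d_0,(17K)^2\}$. If $d\ge d_1$ and $m\ge17Kn/\sqrt d$, then $m/(n+m)\ge17K/(2\sqrt d)$, so the second threshold is below $-K\sqrt d$. The test $D_\theta<-K\sqrt d$ thus distinguishes real from amplified data with advantage at least $1/2$, on average over $\pi$. Hence $\es(n,m)\ge1/2$.

\emph{Bounded dimension.} For $d<d_1$, let $\theta=re_1/\sqrt n$. By Lemma \ref{lem:local}, $I/2\preceq\nabla^2A\preceq2I$ on the segment from $0$ to $\theta$. So $\mathrm{KL}(P_0\|P_\theta)\le r^2/n$, and Pinsker's inequality gives $\TV(P_0^{\otimes n},P_\theta^{\otimes n})\le1/4$. The first coordinates of $\mu_0$ and $\mu_\theta$ differ by at least $r/(2\sqrt n)$. By Chebyshev's inequality, $\TV(P_0^{\otimes k},P_\theta^{\otimes k})\ge3/4$ for $k\ge256n/r^2$. For $m\ge256n/r^2$, data processing and the triangle inequality now give $3/4\le2\es(n,m)+1/4$.

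This proves \eqref{eq:const} with $L=\max\{C_1,17K,256\sqrt{d_1}/r^2\}$.

\emph{General $n$ and $m$.} If $n\ge L\sqrt d$, apply \eqref{eq:subadd} with $k=\lceil Ln/(m\sqrt d)\rceil$ to get
\[
\es(n,m)\ge\frac1{4k}\ge\frac1{4(1+L)}\min\Big\{1,\frac{m\sqrt d}{n}\Big\}.
\]
If $n<L\sqrt d$, then $\es(n,m)\ge\es(\lceil L\sqrt d\rceil,m)\ge1/(4(1+L)^2)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Put $N=n+m$. Since $m/n\to0$, we may assume $m\le n$.

\emph{Lower bound.} Apply Proposition \ref{prop:prior} with $b=(n\sqrt d)^{1/2}$, so that $b/n\to0$ and $b/\sqrt d\to\infty$. By Lemma \ref{lem:tilt} and $\pi\le2\gamma_{1/b}$, we have $\|\Sigma_\theta-I\|\to0$ in probability. Apply Lemma \ref{lem:norm} conditionally on $\theta$. With \eqref{eq:D} and \eqref{eq:Dvar}, it gives
\[
\frac{D_\theta(\bar X_n)}{\sqrt{2d}}\Rightarrow\cN(0,1),\qquad
\frac{D_\theta(\bar X_N)}{\sqrt{2d}}\Rightarrow\cN\Big(-\frac{\lambda}{\sqrt2},1\Big).
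\]
The test $D_\theta\le-\lambda\sqrt d/2$ therefore accepts real data with probability $\Phi(\lambda/\sqrt8)+o(1)$. By Proposition \ref{prop:prior}(b), it accepts the output of any amplifier with probability at most $\Phi(-\lambda/\sqrt8)+o(1)$. This proves the lower bound.

\emph{Upper bound.} By \eqref{eq:suff}, it suffices to bound $\limsup\TV(\bar X_n,\bar X_N)$ along an arbitrary sequence of isotropic log-concave vectors $X$. By Lemma \ref{lem:smooth} and Corollary \ref{cor:fisher}, we may assume that $\J(S_k)\le4/k$ for $k=\lfloor n/6\rfloor$.

Use the path \eqref{eq:path} and put $v=v(t)=\sum_ia_i^2$. Then $1/N\le v\le1/n$ and $|v'|=2m|t-a|\le2m/n$. We will show that the law of $Z_t$ changes by approximately the same factor as $\gamma_{v(t)}$.

Partition $\{1,\dots,N\}$ into three classes, each containing at least $\lfloor n/3\rfloor$ of the first $n$ indices. If $B$ depends on the observations in at most two classes, Lemma \ref{lem:hess} gives, for $F\in C_c^\infty$,
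\begin{equation}\label{eq:classes}
\big|\E\ip{B}{\nabla^2F(Z_t)}\big|\le Cn\,\|F\|_\infty\,\E\|B\|_{\HS}.
\end{equation}
In what follows, $F$ and its derivatives are evaluated at $Z_t$.

First split $\sum_ia_ia_i'(\tau_i-I)$ into three parts by class. Each part has expected squared Hilbert--Schmidt norm at most $\sigma^2\sum_i(a_ia_i')^2\le Cdm/n^2$. By \eqref{eq:deriv} and \eqref{eq:classes},
\begin{equation}\label{eq:heat}
\frac{d}{dt}\E F=\frac{v'}2\,\E\Delta F+O\big(\|F\|_\infty\sqrt{dm}\big).
\end{equation}

Next write
\[
|Z_t|^2-vd=\sum_ia_i^2(|X_i|^2-d)+\sum_{i\ne j}a_ia_j\ip{X_i}{X_j}.
\]
The first sum has second moment at most $Cd/n^3$. For $i\ne j$, applying \eqref{eq:stein} in $X_i$ and then in $X_j$ gives
\[
\E[F\ip{X_i}{X_j}]=a_ia_j\,\E\ip{\tau_i\tau_j^\top}{\nabla^2F}.
\]
The matrices $\tau_i\tau_j^\top-I$ are centered, with expected squared Hilbert--Schmidt norm at most $\kappa\sigma^2$. Two of them are independent unless their index pairs intersect, which happens for at most $4N^3$ choices of the two pairs. Split $\sum_{i\ne j}a_i^2a_j^2(\tau_i\tau_j^\top-I)$ into nine parts by the classes of $i$ and $j$. Each part then has expected squared Hilbert--Schmidt norm at most $C\kappa d/n^5$. Moreover, $\sum_{i\ne j}a_i^2a_j^2=v^2+O(n^{-3})$, and $|\E\Delta F|\le Cn\sqrt d\,\|F\|_\infty$ by \eqref{eq:classes}. Applying \eqref{eq:classes} to the nine parts, we conclude that
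\begin{equation}\label{eq:quad}
\E\big[F\,(|Z_t|^2-vd)\big]=v^2\,\E\Delta F+O\big(\|F\|_\infty\sqrt{\kappa d/n^3}\big).
\end{equation}
Since $\partial_t\log\gamma_{v(t)}(z)=v'(|z|^2-vd)/(2v^2)$, equations \eqref{eq:heat} and \eqref{eq:quad} give
\begin{equation}\label{eq:evolve}
\Big|\frac{d}{dt}\E F-\E\big[F\cdot(\partial_t\log\gamma_{v(t)})(Z_t)\big]\Big|\le Cn\beta\,\|F\|_\infty,
\qquad
\beta=\frac{\sqrt{dm}}n+\frac{m\sqrt d}{n}\sqrt{\frac\kappa n}.
\end{equation}
The hypotheses and $\kappa\le C\log(2d)$ imply $\beta\to0$.

Fix $K>0$ and let $\Omega=\{z:|n|z|^2-d|<K\sqrt d\}$. Put $\ell_t=\gamma_{1/n}/\gamma_{v(t)}$ and $x=1/(nv)-1\in[0,m/n]$. Then
\begin{equation}\label{eq:ratio}
\log\ell_t(z)=\frac d2\big(x-\log(1+x)\big)+\frac x2\big(n|z|^2-d\big).
\end{equation}
Since $x\sqrt d$ is bounded, $\ell_t$ is bounded on $\Omega$, uniformly in $t$ and along the sequence. Let $f\in C_c^\infty(\Omega)$ with $|f|\le1$, and differentiate $\E(f\ell_t)(Z_t)$ in $t$. The term from differentiating $\ell_t$ cancels the main term in \eqref{eq:evolve}, so the derivative is $O_{K,\lambda}(n\beta)$. Integrating over $[0,1/N]$ and writing $\ell=\ell_{1/N}$, we get
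\[
\big|\E f(\bar X_n)-\E(f\ell)(\bar X_N)\big|=o(1)
\]
uniformly in $f$. As $\Omega$ is open, taking the supremum over $f$ yields
\[
2\,\TV(\bar X_n,\bar X_N)\le\E\big[|\ell(\bar X_N)-1|\,\mathbf 1_\Omega(\bar X_N)\big]
+\Prob[\bar X_n\notin\Omega]+\Prob[\bar X_N\notin\Omega]+o(1).
\]

Let $\xi\sim\cN(0,1)$. By Lemma \ref{lem:norm}, $(n|\bar X_n|^2-d)/\sqrt d\Rightarrow\sqrt2\,\xi$ and $(n|\bar X_N|^2-d)/\sqrt d\Rightarrow\sqrt2\,\xi-\lambda$. By \eqref{eq:ratio}, $\log\ell(\bar X_N)\Rightarrow\lambda\xi/\sqrt2-\lambda^2/4$. Since $\ell$ is bounded on $\Omega$, we may pass to the limit and then let $K\to\infty$. This gives
\[
\limsup\TV(\bar X_n,\bar X_N)\le\frac12\,\E\big|e^{\lambda\xi/\sqrt2-\lambda^2/4}-1\big|=2\Phi\big(\lambda/\sqrt8\big)-1,
\]
as required. \qed

\section{Technical details of Section \ref{sec:hard}}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $q=d^{25}$ and $R^2=20\log d$. Draw centers $v=(v_1,\dots,v_q)$ independently from $\cN(0,I)$, and set $h(x)=q^{-1}\sum_j\gamma_1(x-v_j)$. Then $\Theta=\R^d$. A draw from $P_\theta$ has the form $X=v_\xi+G$, where $G\sim\cN(\theta,I)$ is independent of the label $\xi$, and
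\[
\Prob[\xi=j\mid\theta,v]=\frac{e^{\ip{\theta}{v_j}-|\theta|^2/2}}{qW},\qquad
W=\frac1q\sum_{l\le q}e^{\ip{\theta}{v_l}-|\theta|^2/2}.
\]

Call $v$ \emph{good} if $|v_j|\le2\sqrt d$ and $|v_j-v_l|\ge\sqrt d$ for all $j\ne l$. By chi-square tail bounds, $v$ is good with probability at least $1-Cq^2e^{-cd}=1-o(1)$. For good $v$, the bound $\Sigma_\theta\succeq I$ gives $|\Sigma_\theta^{-1/2}(X-\mu_\theta)|\le4\sqrt d+|G-\theta|$, which proves (a).

For (b), monotonicity lets us take $n=\lfloor cd/\log d\rfloor$. Draw $\theta\sim\cN(0,s^2I)$ independently of $v$, where $s^2=R^2/d$. Call $\theta$ \emph{typical} if $0.9R^2\le|\theta|^2\le1.1R^2$. This holds with probability $1-o(1)$ and implies $e^{|\theta|^2}\le d^{22}$.

\emph{Step 1: a planted model.} For $k\le d$, let $\mathbb P_k$ be the joint law of $\theta$, $v$ and $(\xi_i,G_i)_{i\le k}$. Define a second law $\mathbb Q_k$ as follows. Draw $\theta$ and the $G_i$ as before, and choose $k$ distinct labels uniformly at random. Given these, draw the $k$ chosen centers from $\cN(\theta,I)$ and the other centers from $\cN(0,I)$, all independently.

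On the event that the labels are distinct, $d\mathbb P_k/d\mathbb Q_k=pW^{-k}$, where $p=\prod_{i<k}(1-i/q)\ge1-k^2/q$. By convexity, $W^{-k}\ge1-k(W-1)$, so
\[
(1-pW^{-k})_+\le k^2/q+k(W-1)_+ .
\]
Condition on a typical $\theta$ under $\mathbb Q_k$. The chosen centers contribute $ke^{|\theta|^2}/q\le d^{-2}$ to $W$ in expectation. The contribution of the other centers has mean at most one and variance at most $e^{|\theta|^2}/q\le d^{-3}$. Thus $\E[(W-1)_+\mid\theta]\le2d^{-3/2}$, and
\begin{equation}\label{eq:plant}
\TV(\mathbb P_k,\mathbb Q_k)=\E_{\mathbb Q_k}(1-pW^{-k})_+=o(1).
\end{equation}

\emph{Step 2: real data are accepted.} The verifier assigns each of its $n+1$ points to the nearest center, breaking ties by index. It accepts if these centers are distinct and each satisfies $\ip{\theta}{v_j}\ge R^2/2$. Let $\alpha(v)$ be the probability that it accepts real data, averaged over $\theta$.

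For good $v$, typical $\theta$ and large $d$, a real point is assigned to a wrong center with probability at most $qe^{-d/32}$. Under $\mathbb Q_{n+1}$ the labels are distinct, and $\ip{\theta}{v_{\xi_i}}\sim\cN(|\theta|^2,|\theta|^2)$ given $\theta$. For typical $\theta$, this variable falls below $R^2/2$ with probability at most $e^{-0.16R^2/2.2}\le d^{-1.4}$. A union bound and \eqref{eq:plant} give $\E\alpha(v)=1-o(1)$.

\emph{Step 3: amplified data are rejected.} Give the amplifier the pairs $(\xi_i,G_i)_{i\le n}$. Its original input is a function of these pairs, so revealing the labels can only help it. This is the post-processing argument for mixtures used in \cite[Lemma 3.1]{WSYSS}.

Consider rules that see $v$ and these pairs and name a label $\widehat\jmath\notin\{\xi_1,\dots,\xi_n\}$. Let $\omega(v)$ be the largest probability of $\ip{\theta}{v_{\widehat\jmath}}\ge R^2/2$ that such a rule achieves under $\mathbb P_n$, given $v$. It is attained by a measurable deterministic rule, which maximizes a posterior probability over finitely many labels. Fix this rule.

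An accepted output is assigned to $n+1$ distinct centers, so at least one of them has a new label. The assignment does not use $\theta$. Naming the first new label therefore turns any amplifier into a randomized rule of the above kind. Hence every amplifier is accepted with probability at most $\omega(v)$, and
\begin{equation}\label{eq:gap}
\es(n,1)\ge\alpha(v)-\omega(v).
\end{equation}

We bound the success probability of the fixed rule under $\mathbb Q_n$. There, $v_{\xi_i}$ and $G_i$ are $2n$ independent draws from $\cN(\theta,I)$, and the other centers are independent of them and of $\theta$. So the posterior of $\theta$ is Gaussian with covariance $s^2(1+2ns^2)^{-1}I$. Its mean $\widehat\theta$ is independent of the other centers and satisfies
\[
\E|\widehat\theta|^2=\frac{2nds^4}{1+2ns^2}\le\frac{2nR^4}{d}.
\]
The Gaussian maximal inequality gives, for large $d$,
\begin{align*}
\E\ip{\widehat\theta}{v_{\widehat\jmath}}_+&\le\sqrt{2\log(q+1)}\;\E|\widehat\theta|\le2R^2\sqrt{n\log(q+1)/d},\\
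\E|\ip{\theta-\widehat\theta}{v_{\widehat\jmath}}|&\le s\,\E\max_j|v_j|\le2R .
\end{align*}
By Markov's inequality and \eqref{eq:plant},
\[
\E\omega(v)\le4\sqrt{n\log(q+1)/d}+4/R+o(1)\le0.05+o(1)
\]
if $c$ is small enough. Thus $\E[\alpha(v)-\omega(v)]\ge0.95-o(1)$. Since $v$ is good with probability $1-o(1)$, some good $v$ has $\alpha(v)-\omega(v)\ge0.9$. By \eqref{eq:gap}, its family satisfies (b).
\end{proof}

\end{document}
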